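# Relay Node Placement by Distance Layers: A Short Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensor nodes in the Euclidean plane, with communication range $r>0$, are to be connected using as few relay nodes of range $R\ge r$ as possible. Lloyd and Xue proved that, when sensors may forward messages, placing relays along a minimum spanning tree of the sensors is a 7-approximation. We give a short, self-contained proof of their theorem, which also yields the known tight constant 6. The proof sorts the relays of an arbitrary feasible solution into layers by their distance from the sensors, and charges at most six relays of the algorithm to each one. When sensors may not forward messages, the same count recovers their $(5+\epsilon)$-approximation, for any fixed $\epsilon>0$, from a minimum spanning tree and the disk cover scheme of Hochbaum and Maass.

## 1. Introduction

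The sensors of a wireless sensor network transmit only over short distances, so a deployed network need not be connected. Connectivity can be restored by adding *relay nodes*, which reach farther but cost more. A natural rule is to place them along the edges of a minimum spanning tree (MST) of the sensors. This paper gives a short explanation of why that rule works.

### A. Earlier work on relay node placement

For equal ranges $R=r$, Lin and Xue [9] showed that the MST rule has approximation ratio at most 5. Chen *et al.* [4] and Măndoiu and Zelikovsky [11] lowered this to 4.

Lloyd and Xue [10, Theorem 3.1] extended the rule to all $R\ge r$ and proved the ratio 7. Their proof uses four lemmas. It selects a shortest tree among all optimal solutions, bounds the degrees of its relays, and unfolds it along an Eulerian tour into a tree whose relays have degree two. A matroid exchange argument then compares that tree with the output. They also obtained a $(5+\epsilon)$-approximation for the two-tiered problem, in which sensors do not forward messages.

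Călinescu and Tongngam [2] improved the analysis of the MST rule from 7 to 6, so the constant 6 is theirs. We cite their result from memory, and have not been able to compare our proof with their text.

Efrat *et al.* [6] gave different algorithms with ratios 6.73 and 3.11, analyzed through greedy covering and the Steiner ratio. They also gave an approximation scheme for the two-tiered problem.

### B. The results we prove

- For the *single-tiered* problem in the plane, with any $R\ge r>0$, we prove that the algorithm of Lloyd and Xue uses at most 6 times the optimal number of relays. This contains their main theorem. The proof relies on no cited result.
- For the *two-tiered* problem, we recover their Theorems 4.1 and 4.2. The ratio $5+\epsilon$ still uses the disk cover scheme of [8], but no longer needs a 3-approximation for equal ranges. The randomized ratio $4.5+\epsilon$ also uses [5], as it does in [10].

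Our contribution is the proof. It never normalizes or transforms an optimal solution, so it needs no extremal tree, degree count, tour, or intermediate solution. Two elementary facts are retained from [10]: an edge swap cannot shorten an MST, and a disk contains at most five points whose mutual distances exceed its radius.

Several of the ideas have precedents. Evaluating an MST by counting components at successive thresholds is standard; see [3]. The layers are a discrete form of the moats used in primal-dual Steiner tree algorithms [1], [7]. The case $j=0$ of Lemma 3.2 corresponds to the bounds on "blobs" and "clouds" in [6]. What we add is that the same two bounds hold in every layer, and that together they account for every relay the algorithm places.

Section 2 fixes the definitions. Section 3 proves the main theorem, Section 4 treats the two-tiered problem, and Section 5 concludes.

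## 2. Problem Formulations and Background

### A. Terminology

Throughout, $\mathcal X$ is a finite nonempty set of sensors in the Euclidean plane, and $R\ge r>0$. We write $d(\cdot,\cdot)$ for the distance between two points, and for the minimum distance when an argument is a set.

Relays may be placed anywhere, including at the location of a sensor. Given a finite set $\mathcal Y$ of relays, the *communication graph* has the sensors and relays as its nodes. Two relays are adjacent when their distance is at most $R$. Any other two nodes are adjacent when their distance is at most $r$. In particular, no edge is longer than $R$.

### B. Single-tiered and two-tiered placements

*Definition 2.1 (**Single-Tiered Placement**):* The set $\mathcal Y$ is a *single-tiered placement* for $(\mathcal X,r,R)$ if the communication graph is connected. The least size of such a set is $\mathrm{OPT}_1$. □

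The spanning trees of this graph are the $(r,R)$-constrained Steiner trees of [10], so $\mathrm{OPT}_1$ is the optimum considered there.

*Definition 2.2 (**Two-Tiered Placement**):* A set of points is a *disk cover* of $\mathcal X$ if every sensor is within distance $r$ of one of them. The set $\mathcal Y$ is a *two-tiered placement* for $(\mathcal X,r,R)$ if it is a disk cover and induces a connected subgraph of the communication graph. The least size of such a set is $\mathrm{OPT}_2$. □

A placement can be much larger than the input. As in [10], running times therefore allow for listing the output.

## 3. Single-Tiered Relay Node Placement

We analyze the algorithm of Lloyd and Xue without change.

---

**Algorithm 1** Relays along an MST [10]

INPUT: $\mathcal X$, $r$, $R$.

OUTPUT: A single-tiered placement $\mathcal P$.

**step_1** Compute a Euclidean MST $T$ of $\mathcal X$.

**step_2** Treat each edge of $T$ according to its length $\ell$.

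- If $\ell\le r$, place no relay.
- If $r<\ell\le 2r$, place one relay at the midpoint.
- If $\ell>2r$, trim length $r$ from both ends and divide the rest into $q=\lceil(\ell-2r)/R\rceil$ equal pieces. Place relays at the $q+1$ endpoints of the pieces.

**step_3** Output the set $\mathcal P$ of relays placed.

---

The output is feasible, because each edge of $T$ becomes a path in the communication graph.

***Theorem 3.1:*** Every single-tiered placement $\mathcal Y$ for $(\mathcal X,r,R)$ satisfies $|\mathcal P|\le 6|\mathcal Y|$. In particular, $|\mathcal P|\le 6\,\mathrm{OPT}_1$. □

Fix $\mathcal Y$. Put $\rho_{-1}=0$ and $\rho_j=r+jR$ for $j\ge0$, and partition $\mathcal Y$ into *layers*:

$$
\mathcal Y_0=\{y\in\mathcal Y: d(y,\mathcal X)\le r\},\qquad
\mathcal Y_j=\{y\in\mathcal Y:\rho_{j-1}<d(y,\mathcal X)\le\rho_j\}\quad(j\ge1).
$$

The first of our two lemmas says that an isolated group of sensors has a nearby relay in layer $j$.

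***Lemma 3.1:*** Let $j\ge0$, and let $S$ be a nonempty proper subset of $\mathcal X$ with $d(S,\mathcal X\setminus S)>\rho_{j-1}+\rho_j$. Then $d(y,S)\le\rho_j$ for some $y\in\mathcal Y_j$. □

PROOF. Follow a path of the communication graph from $S$ to $\mathcal X\setminus S$.

If $j=0$, take the first node not in $S$. It is within distance $r$ of $S$, so it is not in $\mathcal X\setminus S$. Hence it is a relay in $\mathcal Y_0$.

If $j\ge1$, take the first node $y$ with $d(y,S)>\rho_{j-1}$. One exists, since the last node qualifies. No edge is longer than $R$, so $d(y,S)\le\rho_{j-1}+R=\rho_j$. By the triangle inequality,

$$
d(y,\mathcal X\setminus S)\ge d(S,\mathcal X\setminus S)-d(y,S)>\rho_{j-1}.
$$

Thus $\rho_{j-1}<d(y,\mathcal X)\le\rho_j$, so $y$ is a relay in $\mathcal Y_j$. ■

Let $m(t)$ be the number of edges of $T$ that are longer than $t$.

***Lemma 3.2:*** For every $j\ge0$, we have $m(\rho_{j-1}+\rho_j)\le5|\mathcal Y_j|$ and $m(2\rho_j)\le|\mathcal Y_j|$. □

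PROOF. Let $t$ be either $\rho_{j-1}+\rho_j$ or $2\rho_j$. We may assume $m(t)\ge1$. Deleting the edges longer than $t$ splits $T$ into $m(t)+1\ge2$ components. Sensors in different components are more than $t$ apart. Otherwise, the edge joining them could replace a deleted edge on their path in $T$, giving a shorter spanning tree.

Since $t\ge\rho_{j-1}+\rho_j$, Lemma 3.1 lets us assign each component to a relay of $\mathcal Y_j$ within distance $\rho_j$ of one of its sensors. If $k$ components are assigned to $y$, then the disk of radius $\rho_j$ about $y$ contains $k$ sensors that are pairwise more than $t$ apart.

For $t=2\rho_j$, this forces $k\le1$.

For $t=\rho_{j-1}+\rho_j\ge\rho_j$, it forces $k\le5$. Indeed, among six such sensors none could lie at $y$, and two would subtend an angle of at most $60^\circ$ at $y$. If their distances from $y$ are $a\le b$, their squared distance is at most $a^2+b^2-ab\le b^2\le\rho_j^2$, a contradiction.

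Summing over $y\in\mathcal Y_j$ gives both bounds. ■

PROOF OF THEOREM 3.1. The number of relays that step_2 places on an edge of length $\ell$ equals the number of terms smaller than $\ell$ in the sequence

$$
r,\quad 2r,\quad 2r+R,\quad 2r+2R,\quad 2r+3R,\quad\ldots
$$

Both numbers are $0$ for $\ell\le r$, are $1$ for $r<\ell\le2r$, and are $1+\lceil(\ell-2r)/R\rceil$ for $\ell>2r$. Taken two at a time, the terms of the sequence are $\rho_{j-1}+\rho_j$ and $2\rho_j$, for $j=0,1,2,\ldots$. Summing over the edges of $T$ and applying Lemma 3.2 gives

$$
|\mathcal P|=\sum_{j\ge0}\Big(m(\rho_{j-1}+\rho_j)+m(2\rho_j)\Big)\le\sum_{j\ge0}(5+1)|\mathcal Y_j|=6|\mathcal Y|. \tag{3.1}
$$

■

An example from [10] shows that the constant 6 cannot be lowered. Let $R\ge5r$, and inscribe a regular pentagon of sensors in each circle of radius $r$ centered at $(R,0),(2R,0),\ldots,(KR,0)$. The $K$ centers form a single-tiered placement. Any two sensors are more than $r$ apart, and sensors of different pentagons are more than $2r$ apart. Hence

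$$
|\mathcal P|\ge m(r)+m(2r)\ge(5K-1)+(K-1)=6K-2.
$$

The running time remains that of [10], namely $O(n\log n+|\mathcal P|)$ for $n$ sensors.

## 4. Two-Tiered Relay Node Placement

Algorithm 2 is the framework of [10]. That paper imposes a matching condition on the choice in step_2. We allow any choice, which includes theirs.

---

**Algorithm 2** Cover, then connect [10]

INPUT: $\mathcal X$, $r$, $R$, an $\alpha$-approximation algorithm $\mathcal A$ for minimum disk cover, and an algorithm $\mathcal B$ for single-tiered placement with equal ranges.

OUTPUT: A two-tiered placement $\mathcal Q$.

**step_1** Compute a disk cover $\mathcal C$ with $\mathcal A$, discarding any point that covers no sensor.

**step_2** For each point of $\mathcal C$, choose a sensor within distance $r$ of it. Let $\mathcal D$ be the set of chosen sensors.

**step_3** Compute a single-tiered placement $\mathcal P$ for $(\mathcal D,R,R)$ with $\mathcal B$.

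**step_4** Output relays at the points of $\mathcal Q=\mathcal C\cup\mathcal D\cup\mathcal P$.

---

Part 1 of the next theorem is [10, Theorem 4.1], and its proof condenses the one given there. Part 2 uses the layers.

***Theorem 4.1:*** The set $\mathcal Q$ is a two-tiered placement for $(\mathcal X,r,R)$. Moreover:

1. If $\mathcal B$ is a $\beta$-approximation algorithm, then $|\mathcal Q|\le(2\alpha+\beta)\,\mathrm{OPT}_2$.
2. If $\mathcal B$ is Algorithm 1, then $|\mathcal Q|\le(3\alpha+2)\,\mathrm{OPT}_2$. □

PROOF. The relays at $\mathcal C$ cover the sensors, and each is within distance $r\le R$ of $\mathcal D$. The relays at $\mathcal D\cup\mathcal P$ are connected by step_3. So $\mathcal Q$ is a two-tiered placement.

Let $\mathcal Y$ be an optimal two-tiered placement. It is a disk cover, so $|\mathcal D|\le|\mathcal C|\le\alpha|\mathcal Y|$. It is also a single-tiered placement for $(\mathcal D,R,R)$. In part 1 this gives $|\mathcal P|\le\beta|\mathcal Y|$, and adding the three bounds proves the claim.

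For part 2, apply Section 3 to $(\mathcal D,R,R)$ and $\mathcal Y$. Now $\rho_j=(j+1)R$, and the equality in (3.1) reads $|\mathcal P|=\sum_{i\ge1}m(iR)$. The tree has fewer than $|\mathcal D|$ edges, so $m(R)\le|\mathcal D|$. For $j\ge0$, Lemma 3.2 gives

$$
m\big((2j+3)R\big)\le m\big((2j+2)R\big)\le|\mathcal Y_j|.
$$

Hence $|\mathcal P|\le|\mathcal D|+2|\mathcal Y|$, and $|\mathcal Q|\le3|\mathcal C|+2|\mathcal Y|\le(3\alpha+2)|\mathcal Y|$. ■

Numerical ratios follow from two published algorithms, both also used in [10]. For every fixed $\delta>0$, minimum disk cover in the plane has a polynomial time $(1+\delta)$-approximation [8]. Single-tiered placement in the plane with equal ranges has a randomized polynomial time algorithm that achieves ratio $2.5$ with probability at least a positive constant [5].

***Theorem 4.2:*** For every fixed $\epsilon>0$, the two-tiered problem has a polynomial time $(5+\epsilon)$-approximation and a randomized polynomial time $(4.5+\epsilon)$-approximation. □

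PROOF. Take $\mathcal A$ from [8] with $\alpha=1+\epsilon/3$. Part 2 of Theorem 4.1 gives the first claim. Part 1, with $\mathcal B$ from [5], gives the second. ■

## 5. Conclusions

The MST rule pays one relay each time an edge exceeds a threshold in the sequence $r,2r,2r+R,\ldots$. Each distance layer of a feasible solution pays for two consecutive thresholds, at a charge per relay of at most five for the first and one for the second. This proves the theorem of Lloyd and Xue with the tight constant 6. The second charge, combined with the disk cover scheme, also gives their two-tiered ratio $5+\epsilon$.

Planar geometry enters the proof of Theorem 3.1 only through the number five. In any normed space whose unit ball contains at most $\Delta$ points at mutual distances greater than 1, the same proof gives the ratio $\Delta+1$. It would be interesting to know whether layers can also shorten the analysis of the 3.11-approximation in [6].
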